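\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gn}{\mathfrak{n}}
\newcommand{\gi}{\mathfrak{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
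\newcommand{\dC}{\mathrm{C}}
\newcommand{\dL}{\mathrm{L}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\Eall}{E_{\mathrm{all}}}
\newcommand{\Eobs}{E_{\mathrm{obs}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Div}{div}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Finite-Dimensional Filters under Singular Control]{Classification of Finite-Dimensional Filters for Uniformly Elliptic Diffusions under Additive Singular Control}
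\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hidden diffusion in $\R^m$ is observed in white noise, and a control of bounded variation can shift it in all $m$ directions. We determine when its conditional law lies in a finite-dimensional family. We assume time-independent coefficients: a Lipschitz drift, a bounded, Lipschitz and uniformly elliptic diffusion coefficient, and a measurable sensor of linear growth. Fix any prior with finite second moment, any horizon and any positive amount of fuel. Then a single finite-dimensional family contains the terminal filter under all admissible controls if and only if the model is the linear one of Kalman and Bucy. If the family may depend on a deterministic control, exactly one larger class of models appears, and in that class the nonlinearity has no effect on the observations. For every other model, including that of Bene\v{s}, a generic deterministic control, which can be arbitrarily small, makes the law of the filter vanish on every finite-dimensional set. No rank condition and no further smoothness are required.
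\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic filtering; singular control; separated problem; finite-dimensional filters; estimation algebra.

\smallskip

\noindent\textbf{AMS 2020:} 93E11, 93E20, 60G35, 17B66.

\section{Introduction}\label{sec:intro}

This paper asks when the information available to the controller of a hidden diffusion can be summarized by finitely many numbers. The \emph{signal} $X$, with values in $\R^m$, and the \emph{observation} $Y$, with values in $\R^n$, evolve on $[0,T]$ according to
\begin{equation}\label{eq:intro}
\left\{
\begin{aligned}
\dd X_t &= b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t+\dd\nu_t, & X_{0^-}&\sim\xi,\\
\dd Y_t &= h(X_t)\,\dd t+\dd B_t, & Y_0&=0.
\end{aligned}
\right.
\end{equation}
Here $W$ and $B$ are independent Brownian motions, and the control $\nu$ is an $\R^m$-valued process of bounded variation, adapted to $Y$. The \emph{filter} $\pi^\nu_t$ is the conditional law of $X_t$ given the observations up to time $t$. It is the state variable of the \emph{separated problem}, the fully observed problem to which an optimization over $\nu$ is reduced.

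Singular control began with a partially observed problem, the spaceship problem of \citet{BC}, which is tractable because its posterior is Gaussian. For the nonlinear system \eqref{eq:intro}, \citet{CF} derived the Zakai and Kushner-Stratonovich equations and proposed to set the separated problem in a Hilbert space of densities. Most of the free-boundary methods of singular control, however, work in finite dimension. It is therefore important to know for which models an infinite-dimensional state space can be avoided.

Without control, this is the classification problem for finite-dimensional filters. \citet{BrC} and \citet{Mitter} related it to the \emph{estimation algebra}, the Lie algebra generated by the operators of the Zakai equation. \citet{Benes} found nonlinear models with a finite-dimensional filter, such as $b(x)=\tanh x$, $\sigma=1$, $h(x)=x$. Non-existence was proved for the cubic sensor by \citet{HMS}, and under Lie-algebraic conditions by \citet{CMM} and \citet{OP}. Densities for finite-dimensional projections of the filter were studied by \citet{Ocone88}. Finite-dimensional estimation algebras of maximal rank were classified by \citet{Yau}. For lower rank, \citet{KDY} recently obtained a structure theorem for smooth models with unit diffusion, under two additional hypotheses on the algebra; see \citep{KSY} for closed manifolds. For controlled systems, the closest works are those of \citet{Char} and \citet{CE}. They introduce a controlled version of the estimation algebra and use it to detect and classify finite-dimensional controllers.

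These classifications start from a Lie algebra of operators with smooth coefficients. We start from the law of the filter at one time and for one prior, and we obtain necessary and sufficient conditions for system \eqref{eq:intro}. We are not aware of an earlier result of this kind for controlled diffusions.

\subsection{Methodology and main results}

Throughout, the coefficients do not depend on time, $b$ is Lipschitz, $\sigma$ is bounded, Lipschitz and uniformly elliptic, $h$ is measurable with linear growth, and $\xi$ has a finite second moment.

Theorem~\ref{th:A} states that one finite-dimensional set contains $\pi^\nu_T$ for all admissible $\nu$ if and only if $\sigma\sigma^*$ is constant and $b$, $h$ are affine. The answer is the same for every prior, every horizon and every positive amount of fuel.

One could hope for more examples when the control is known in advance, since the family could then be computed off-line for that control. Theorem~\ref{th:B} identifies the models for which this is possible. In all of them the observation is produced by an autonomous linear Gaussian system. For every other model, a generic deterministic control makes $\pi^\nu_T$ avoid any given finite-dimensional set almost surely. This covers every non-affine sensor and every observable nonlinear model (Corollary~\ref{cor:obs}). In particular, an arbitrarily small known input destroys the Bene\v{s} filter.

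The proof has three parts. First, we replace $Y$ by an absolutely continuous path. The filter is then an analytic function of this path and of the control. If the rank of this function is unbounded, the true filter avoids finite-dimensional sets. By analyticity, a bound on the rank for small controls holds for all controls, so we may use jumps of any size.

Second, a jump of $\nu$ translates the filter. This allows us to translate the coefficients of the Zakai equation and hence to mollify them. Passing to tensor products turns the bound on the rank into a linear condition. We obtain a closed, translation-invariant Lie algebra of smooth differential operators, although the estimation algebra of the model itself need not be defined.

Third, we apply harmonic analysis. A non-polynomial coefficient yields an operator with a single nonzero frequency. Ellipticity allows us to double that frequency repeatedly, while the order of the operator stays bounded. This contradicts the Riemann-Lebesgue lemma.

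Some ingredients have known origins. Rank obstructions to finite realizations are classical in systems theory; see \citep{Emerson} for a recent use in quantum filtering. Extracting one frequency from the translates of a function is an idea of \citet{Beurling}. The double commutator that we use goes back, for multiplication operators, to \citet{OconeThesis}, and generating new frequencies by brackets is familiar from \citet{AS}. The fact that linear models have a finite-dimensional filter for non-Gaussian priors is due to \citet{BK} and \citet{Makowski}.

Section~\ref{sec:model} contains the model and the statements. Section~\ref{sec:skeleton} carries out the first part of the proof and Section~\ref{sec:rigidity} the other two. Section~\ref{sec:proofs} constructs the finite-dimensional filters and concludes. Two analytic lemmas are proved in Appendix~\ref{app}.

\subsection{Notation}

We write $A^*$ for the transpose of a matrix, $\abs{x}$ for the Euclidean norm and $\partial_v=v\cdot\nabla$. The sets of probability measures and of finite signed measures on $\R^m$ are $\cP(\R^m)$ and $\cM(\R^m)$. The total variation norm is $\norm{\mu}$, we put $\mu(\phi)=\int\phi\,\dd\mu$, and $\one$ is the constant function $1$. An absolutely continuous measure is identified with its density. Distributions carry the weak topology. For a differential operator $D$, the transpose is defined by $(D^\top f)(\phi)=f(D\phi)$, $\phi\in\dC_c^\infty$. This makes sense for every distribution $f$ if $D$ has smooth coefficients, and for every $f\in\dL^\infty$ if $D$ has locally bounded coefficients. The letter $M$ denotes constants that may change from line to line.

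\section{Model formulation and statement of the results}\label{sec:model}

Fix $T>0$ and $K>0$. The following hypotheses hold in the whole paper.

\begin{assumption}\label{hyp}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item $b\colon\R^m\to\R^m$ is Lipschitz.
\item $\sigma\colon\R^m\to\R^{m\times d}$ is bounded and Lipschitz, and $a\coloneqq\sigma\sigma^*\geq\delta I$ for some $\delta>0$.
\item $h\colon\R^m\to\R^n$ is Borel and $\abs{h(x)}\leq M(1+\abs{x})$.
\item $\xi\in\cP(\R^m)$ has a finite second moment.
\end{enumerate}
\end{assumption}

We use the reference probability formulation of \citep{CF}. On a space $(\Omega,\cF,(\cF_t),\bbP)$ satisfying the usual conditions, let $W$ and $Y$ be independent standard $(\cF_t)$-Brownian motions, and let $X_{0^-}$ be $\cF_0$-measurable with law $\xi$. Let $(\cY_t)$ be the completed filtration of $Y$. A control $\nu$ is \emph{admissible} if it is $\R^m$-valued, c\`adl\`ag and $(\cY_t)$-adapted, $\nu_{0^-}=0$, and each component has total variation at most $K$. Let $X^\nu$ solve the first equation in \eqref{eq:intro}, and put
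\[
\eta_t^\nu=\exp\Bigl\{\int_0^t h(X^\nu_s)\cdot\dd Y_s-\frac12\int_0^t\abs{h(X^\nu_s)}^2\,\dd s\Bigr\}.
\]
This process is a martingale \citep[Proposition~A.2]{CF}, and \eqref{eq:intro} holds under the equivalent probability $\dd\widetilde\bbP=\eta^\nu_T\,\dd\bbP$. By Bayes' formula,
\begin{equation}\label{eq:KS}
\pi^\nu_T(\phi)\coloneqq\widetilde\bbE[\phi(X^\nu_T)\mid\cY_T]=\frac{\rho^\nu_T(\phi)}{\rho^\nu_T(\one)},
\qquad
\rho^\nu_T(\phi)\coloneqq\bbE[\eta^\nu_T\,\phi(X^\nu_T)\mid\cY_T].
\end{equation}
A constant invertible matrix $\gamma$ in front of $\dd B_t$ is covered by replacing $(Y,h)$ with $(\gamma^{-1}Y,\gamma^{-1}h)$. For a deterministic function $\alpha$, the superscript $\alpha$ refers to the control $\nu_t=\int_0^t\alpha_s\,\dd s$.

A family $\cG$ of bounded Borel functions is \emph{separating} if the only $\mu\in\cM(\R^m)$ that vanishes on $\cG$ is $\mu=0$.

\begin{definition}\label{def:fd}
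A set $\cS\subset\cP(\R^m)$ is \emph{finite-dimensional} if there are $N\in\N$ and a separating family $\cG$ such that, for all $\phi_1,\dots,\phi_N\in\cG$, the set
\[
\{(\mu(\phi_1),\dots,\mu(\phi_N)):\mu\in\cS\}
\]
is Lebesgue-null in $\R^N$.
\end{definition}

\begin{remark}\label{rem:fd}
This is a weak requirement. It holds for every set of finite Hausdorff dimension in the bounded-Lipschitz metric. It also holds for every family $\{\Psi(\theta)\}$ indexed by a subset of a finite-dimensional manifold, provided that $\theta\mapsto\Psi(\theta)(\phi)$ is locally Lipschitz for all $\phi$ in a separating family. Thus it covers filters that are smooth functions of finitely many statistics, whether or not these can be computed recursively. We do not require $\cS$ to be measurable: $\bbP(\pi_T^\nu\in\cS)=0$ means that this set is contained in a null event.
\end{remark}

\begin{definition}\label{def:types}
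The model is \emph{linear} if $a$ is constant, $b$ is affine, and $h(x)=Cx+h_0$ a.e., for some matrix $C$ and vector $h_0$.

The model is \emph{of Heisenberg type} if $h(x)=Cx+h_0$ a.e.\ and there is a linear subspace $\cW\subset\R^m\times\R^m$, containing $\{0\}\times C^*\R^n$, with the following property. For each $(v,\ell)\in\cW$ there is $(v',\ell')\in\cW$ such that
\begin{equation}\label{eq:H}
\partial_va=0,\qquad a\ell-\partial_vb=v',\qquad\nabla(\ell\cdot b)+C^*Cv=\ell'\qquad\text{a.e.\ on }\R^m.
\end{equation}
\end{definition}

To explain the second notion, introduce the operator
\begin{equation}\label{eq:L}
L=\tfrac12\tr(a\nabla^2)+b\cdot\nabla-\tfrac12\abs{h}^2 .
\end{equation}
If $h(x)=Cx+h_0$, then
\begin{equation}\label{eq:comm}
[L,\,v\cdot\nabla+\ell\cdot x]=-\tfrac12\tr\bigl((\partial_va)\nabla^2\bigr)+(a\ell-\partial_vb)\cdot\nabla+\ell\cdot b+h\cdot Cv .
\end{equation}
So \eqref{eq:H} says that the iterated commutators of $L$ with the components of $h$ stay in the Heisenberg algebra $\Span\{1,x_i,\partial_i\}$. Linear models are of Heisenberg type, with $\cW=\R^m\times\R^m$. A nonlinear example, taken from \citep[Section~4.1]{KDY}, is $a=I$, $b(x)=(-x_1,\,x_1+\sin x_3,\,0)$, $h(x)=x_1$. There $\cW$ is spanned by $(e_1,0)$, $(e_2,0)$ and $(0,e_1)$.

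We can now state the main results.

\begin{theorem}\label{th:A}
Under Assumption~\ref{hyp}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a finite-dimensional set $\cS$ such that $\pi^\nu_T\in\cS$ a.s., for every admissible $\nu$.
\item The model is linear.
\end{enumerate}
If the model is not linear, then for every finite-dimensional $\cS$ the set of $\alpha$ with $\bbP(\pi^\alpha_T\in\cS)=0$ is dense in $\dC([0,T];\R^m)$.
\end{theorem}

\begin{theorem}\label{th:B}
Under Assumption~\ref{hyp}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every deterministic admissible $\nu$ there is a finite-dimensional set $\cS_\nu$ such that $\pi^\nu_T\in\cS_\nu$ a.s.
\item The model is of Heisenberg type.
\end{enumerate}
If the model is not of Heisenberg type, then there is a dense $G_\delta$ set of $\alpha\in\dC([0,T];\R^m)$ for which
\begin{equation}\label{eq:avoid}
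\bbP(\pi^\alpha_T\in\cS)=0\qquad\text{for every finite-dimensional set }\cS.
\end{equation}
\end{theorem}

The set of continuous $\alpha$ with values in $(0,\epsilon)^m$ is open. Hence the controls in both theorems can be taken increasing in each component, with arbitrarily small speed and fuel.

Call the model \emph{observable} if, for all $x\neq x'$, there is a deterministic control under which the priors $\delta_x$ and $\delta_{x'}$ give different $\widetilde\bbP$-laws to $Y$.

\begin{corollary}\label{cor:obs}
Under Assumption~\ref{hyp}, property \eqref{eq:avoid} holds for a dense $G_\delta$ set of $\alpha$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $h$ is not a.e.\ equal to an affine function;
\item the model is observable and not linear;
\item $m=1$, $h$ is not a.e.\ constant, and the model is not linear.
\end{enumerate}
\end{corollary}

The theorems concern the whole conditional law, so they do not exclude a finite-dimensional solution for a special cost. However, a singular controller can make a last jump $z$ at time $T$. For this reason a single terminal reward can already require the whole law.

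\begin{corollary}\label{cor:reward}
Let Assumption~\ref{hyp} hold and suppose that the model is not linear. Let $g(x)=\de^{-\abs{x}^2}$, $\epsilon>0$ and $N\in\N$. There is no function $G\colon\R^N\times\{\abs{z}<\epsilon\}\to\R$, locally Lipschitz in its first variable, such that each admissible $\nu$ has an $\R^N$-valued statistic $Z^\nu$ with
\[
\widetilde\bbE[g(X^\nu_T+z)\mid\cY_T]=G(Z^\nu,z)\quad\text{a.s.},\qquad\text{for every }\abs{z}<\epsilon .
\]
\end{corollary}

\begin{remark}
Three restrictions cannot simply be dropped.
\begin{enumerate}[label=(\alph*)]
\item Property \eqref{eq:avoid} need not hold for all $\alpha$. The Bene\v{s} model falls under Corollary~\ref{cor:obs}(c), and its filter is finite-dimensional for $\alpha=0$.
\item The control must act in enough directions. The product of an uncontrolled Bene\v{s} model and a controlled linear model has a finite-dimensional filter.
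\item Some nondegeneracy is needed. If $m=1$, $b=\sigma=0$ and $h=\sin$, then $\log\eta_T^\nu$ is a trigonometric polynomial of degree two in $X_{0^-}$. Hence $\pi^\nu_T$ lies in a five-parameter family.
\end{enumerate}
Time-dependent coefficients, which are allowed in \citep{CF}, are not treated here.
\end{remark}

\section{The filter along absolutely continuous observation paths}\label{sec:skeleton}

In this section we reduce the theorems to a question about the rank of a deterministic map. Let $\cC_t=\dL^2([0,t];\R^m\times\R^n)$. In a pair $c=(\alpha,u)\in\cC_t$, the function $\alpha$ stands for $\dot\nu$ and $u$ for $\dot Y$. For $\mu\in\cM(\R^m)$ define the measure $U^c_t\mu$ by
\begin{equation}\label{eq:U}
U^c_t\mu(\phi)=\int_{\R^m}\bbE_x\Bigl[\phi(X^\alpha_t)\exp\Bigl\{\int_0^t\bigl(u_s\cdot h(X^\alpha_s)-\tfrac12\abs{h(X^\alpha_s)}^2\bigr)\dd s\Bigr\}\Bigr]\mu(\dd x),
\end{equation}
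where $\bbE_x$ indicates that the signal starts at $x$. The exponential is at most $\de^{\norm{u}^2/2}$. By the Markov property, concatenating two inputs composes the corresponding operators. In particular, $U_t\coloneqq U^0_t$ is a semigroup. Put $\cB(\alpha,u)=\alpha\cdot\nabla+u\cdot h$. It\^o's formula gives
\begin{equation}\label{eq:weak}
U^c_t\mu(\phi)=\mu(\phi)+\int_0^tU^c_s\mu\bigl((L+\cB(c_s))\phi\bigr)\,\dd s,\qquad\phi\in\dC_c^\infty(\R^m).
\end{equation}
By Girsanov's theorem, $X^\alpha$ may be replaced in \eqref{eq:U} by the uncontrolled signal $X^0$, if we insert the factor
\begin{equation}\label{eq:Gir}
\cE^\alpha_t=\exp\Bigl\{\int_0^ta^{-1}(X^0_s)\alpha_s\cdot\sigma(X^0_s)\,\dd W_s-\frac12\int_0^t\alpha_s\cdot a^{-1}(X^0_s)\alpha_s\,\dd s\Bigr\}.
\end{equation}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $\mu\in\cM(\R^m)$ and $0<t\leq t_1$.
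\begin{enumerate}[label=(\alph*)]
\item The map $c\mapsto U^c_t\mu$ is real-analytic from $\cC_t$ to $\cM(\R^m)$. Its derivative in a direction $k\in\cC_t$ satisfies $\norm{\partial_kU^c_t\mu}\leq\de^{M(1+\norm{c})^2}\norm{k}\norm{\mu}$, where $M$ depends only on $\delta$.
\item The measure $U^c_t\mu$ has a density bounded by $Mt^{-m/2}\de^{\norm{u}^2/2}\norm{\mu}$. Here $M$ depends only on the model, on $t_1$, and on a bound for $\sup_{s\leq t}\abs{\int_0^s\alpha_r\,\dd r}$. The map $s\mapsto U^c_s\mu$ is weak-$*$ continuous from $(0,t]$ to $\dL^\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:inj}
For every $t>0$, the operator $U_t$ is injective on $\cM(\R^m)$.
\end{lemma}

Variations of the input near the final time produce the operators $\cB(e)$.

\begin{lemma}\label{lem:needle}
Let $\mu\in\cM(\R^m)$, $c\in\cC_t$, $e\in\R^m\times\R^n$ and $k_\epsilon=\epsilon^{-1}\mathbf 1_{[t-\epsilon,t]}\,e$. Then $\partial_{k_\epsilon}U^c_t\mu\to\cB(e)^\top U^c_t\mu$ in distributions, as $\epsilon\to0$.
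\end{lemma}

\begin{proof}
Write $q_s=U^c_s\mu$ and $\dot q_s=\partial_{k_\epsilon}U^c_s\mu$. Then $\dot q_s=0$ for $s\leq t-\epsilon$, and differentiating \eqref{eq:weak} gives
\[
\dot q_t(\phi)=\frac1\epsilon\int_{t-\epsilon}^tq_s(\cB(e)\phi)\,\dd s+\int_{t-\epsilon}^t\dot q_s\bigl((L+\cB(c_s))\phi\bigr)\,\dd s .
\]
The first term tends to $q_t(\cB(e)\phi)$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a), the second is bounded by $M\epsilon^{-1/2}\int_{t-\epsilon}^t(1+\abs{c_s})\,\dd s$. This tends to zero because $c\in\dL^2$.
\end{proof}

Let $E$ be one of the two spaces
\[
\Eall=\R^m\times\R^n,\qquad\Eobs=\{0\}\times\R^n.
\]
The first is used for Theorem~\ref{th:A} and the second for Theorem~\ref{th:B}. Define
\begin{equation}\label{eq:rank}
V^E_t(c)=\Span\bigl\{U^c_t\xi,\ \partial_kU^c_t\xi:k\in\dL^2([0,t];E)\bigr\},\qquad r^E(t)=\sup_{c\in\cC_t}\dim V^E_t(c).
\end{equation}
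In both cases the supremum is over all inputs, with no fuel constraint.

\begin{proposition}\label{prop:transfer}
\mbox{}
\begin{enumerate}[label=(\alph*)]
\item If $r^{\Eall}(T)=\infty$, then for every finite-dimensional $\cS$ the set of $\alpha$ with $\bbP(\pi^\alpha_T\in\cS)=0$ is dense in $\dC([0,T];\R^m)$.
\item If $r^{\Eobs}(T)=\infty$, then \eqref{eq:avoid} holds on a dense $G_\delta$ subset of $\dC([0,T];\R^m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $r^E(T)=\infty$ and fix $N\in\N$.

\smallskip
\noindent\textbf{Step 1. (Choice of the directions)} There are $c=(\alpha^0,u^0)\in\cC_T$ and $k_j=(\beta^j,u^j)\in\dL^2([0,T];E)$, $1\leq j\leq N$, such that
\begin{equation}\label{eq:indep}
U^c_T\xi,\ \partial_{k_1}U^c_T\xi,\ \dots,\ \partial_{k_N}U^c_T\xi\quad\text{are linearly independent.}
\end{equation}
By density, we may take the $k_j$ continuous. Let $O_N$ be the set of continuous $\alpha$ for which \eqref{eq:indep} holds at $c=(\alpha,u^0)$. It is open. Testing \eqref{eq:indep} against $N+1$ suitable functions gives a determinant that is real-analytic in $\alpha\in\dL^2$ and nonzero at $\alpha^0$. It is therefore nonzero at some continuous function. Restricting it to the lines through that function shows that $O_N$ is dense.

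Fix $\alpha\in O_N$. For $\theta\in\R^N$ put $\alpha(\theta)=\alpha+\sum_j\theta_j\beta^j$ and $u(\theta)=u^0+\sum_j\theta_ju^j$. Let $\cS$ satisfy Definition~\ref{def:fd} with this $N$ and some $\cG$. We claim that
\begin{equation}\label{eq:claim}
\bbP\bigl(\pi_T^{\alpha(\theta)}\in\cS\bigr)=0\qquad\text{for a.e.\ }\theta\in[0,1]^N.
\end{equation}
This implies (a). If $E=\Eobs$, then $\alpha(\theta)=\alpha$, and (b) follows with the set $\bigcap_NO_N$.

Put $F^\phi(\theta)=U_T^{(\alpha(\theta),u(\theta))}\xi(\phi)$. By \eqref{eq:indep}, the $N$ partial derivatives at $\theta=0$ of the normalized measure $\phi\mapsto F^\phi(\theta)/F^\one(\theta)$ are linearly independent. Since $\cG$ is separating, there are $\phi_1,\dots,\phi_N\in\cG$ with
\begin{equation}\label{eq:det}
\det\Bigl(\partial_{\theta_j}\frac{F^{\phi_i}}{F^\one}(0)\Bigr)_{i,j\leq N}\neq0 .
\end{equation}
Let $Z\subset\R^N$ be a Borel null set containing the image of $\cS$ under $\mu\mapsto(\mu(\phi_i))_{i\leq N}$.

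\smallskip
\noindent\textbf{Step 2. (Splitting the observation)} Choose an orthonormal basis $(e_j)$ of $\dL^2([0,T];\R^n)$ such that $u^0,\dots,u^N$ lie in the span of $e_1,\dots,e_{N+1}$. For $p>N$, let $P_p$ be the orthogonal projection onto the span of $e_1,\dots,e_p$. Under $\bbP$, the variables $\zeta_j=\int_0^Te_j\cdot\dd Y$ are independent standard Gaussians, independent of $(X_{0^-},W)$. Let $H=h(X^0_\cdot)\in\dL^2([0,T];\R^n)$ and
\[
R_p=\exp\sum_{j>p}\Bigl(\langle H,e_j\rangle\zeta_j-\tfrac12\langle H,e_j\rangle^2\Bigr).
\]
Given $(X_{0^-},W)$, the variable $R_p$ has mean one, and $\log R_p$ is Gaussian with variance $\norm{H-P_pH}^2$. Let $\bbE^0$ denote integration over $(X_{0^-},W)$ only. For bounded $\phi$ and $u$ in the range of $P_p$, put
\[
F^\phi_p(\theta,u)=\bbE^0\Bigl[\phi(X^0_T)\,\cE_T^{\alpha(\theta)}\,\de^{\langle H,u\rangle-\norm{P_pH}^2/2}\,R_p\Bigr].
\]
This random function depends only on $(\zeta_j)_{j>p}$. By \eqref{eq:KS} and Girsanov's theorem, for each $\theta$,
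\begin{equation}\label{eq:split}
\rho_T^{\alpha(\theta)}(\phi)=F^\phi_p\Bigl(\theta,\sum_{j\leq p}\zeta_je_j\Bigr)\qquad\text{a.s.}
\end{equation}

Now let $\theta$ and $u$ be complex, with all products extended bilinearly. We have
\[
\abs[\big]{\de^{\langle H,u\rangle-\norm{P_pH}^2/2}}\leq\de^{\norm{u}^2/2}.
\]
Moreover, $\Gamma_s=\sup_{\abs{\theta}\leq s}\abs{\cE_T^{\alpha(\theta)}}$ is integrable for every $s$. Indeed, up to a bounded term, the exponent in \eqref{eq:Gir} is a linear combination of $N+1$ fixed stochastic integrals with bounded quadratic variation. Thus $\bbE[\Gamma_sR_p]<\infty$, and $F_p^\phi$ is almost surely an entire function of $(\theta,u)$. The same bounds give
\[
\bbE\sup_{\abs{\theta}\leq1}\abs[\big]{F^\phi_p(\theta,u(\theta))-F^\phi(\theta)}\leq M\,\bbE\Bigl[\Gamma_1\abs[\big]{R_p-\de^{-\norm{H-P_pH}^2/2}}\Bigr].
\]
The right side tends to zero as $p\to\infty$, by conditioning on $(X_{0^-},W)$ and using dominated convergence. By Cauchy's estimates, the first derivatives at $\theta=0$ converge in probability too.

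\smallskip
\noindent\textbf{Step 3. (Conclusion)} For real arguments $F^\one_p$ is positive. Hence $\Phi_p=(F^{\phi_i}_p/F^\one_p)_{i\leq N}$ is a real-analytic map from $\R^N\times\R^p$ to $\R^N$. Let $A_p$ be the event that its differential at $(0,u^0)$ has rank $N$. By \eqref{eq:det} and Step~2, $\bbP(A_p)\to1$.

On $A_p$, the map $\Phi_p$ is a submersion outside the zero set of a nonzero analytic function. So $\Phi_p^{-1}(Z)$ is Lebesgue-null. The vector $(\zeta_1,\dots,\zeta_p)$ has a density and is independent of $\Phi_p$. By \eqref{eq:split} and Fubini's theorem,
\[
\int_{[0,1]^N}\bbP\Bigl(\bigl(\pi_T^{\alpha(\theta)}(\phi_i)\bigr)_{i\leq N}\in Z\Bigr)\dd\theta\leq1-\bbP(A_p).
\]
Letting $p\to\infty$ proves \eqref{eq:claim}.
\end{proof}

\section{Rigidity of models of finite rank}\label{sec:rigidity}

Throughout this section we fix $E\in\{\Eall,\Eobs\}$ and assume that
\begin{equation}\label{eq:finite}
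r^E(T)<\infty .
\end{equation}

\subsection{A translation-invariant Lie algebra}

By a \emph{smooth operator} we mean a linear differential operator on $\R^m$ of finite order with smooth complex coefficients. A space of smooth operators is \emph{closed} if it is stable under limits in which the orders stay bounded and the coefficients converge locally uniformly with all their derivatives. It is \emph{invariant} if it is stable under complex conjugation and under translation of the coefficients. For any differential operator $D$, let $D^z$ have the coefficients of $D$ evaluated at $x+z$. Let $D^\kappa$ have the coefficients of $D$ convolved with a function $\kappa$.

\begin{proposition}\label{prop:algebra}
There are a complex Lie algebra $\gn$ of smooth operators and an ideal $\gi\subset\gn$, both closed and invariant, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\gn$ contains $\partial_1,\dots,\partial_m$ and $L^\kappa$, for all $\kappa\in\dC_c^\infty(\R^m)$.
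\item $\gi$ contains $1$ and the components of $h*\kappa$, for all $\kappa\in\dC_c^\infty(\R^m)$. If $E=\Eall$, it also contains $\partial_1,\dots,\partial_m$.
\item There are a nonzero $q\in\dL^1(\R^m)$ and a finite-dimensional space $V\subset\dL^1(\R^m;\mathbb C)$ such that $D^\top q\in V$ for all $D\in\gi$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. (An interval of constant rank)} Let $t<t'\leq T$ and extend $c\in\cC_t$ by zero. Then $U_{t'-t}$ maps $V^E_t(c)$ into $V^E_{t'}(c)$, injectively by Lemma~\ref{lem:inj}. So $r^E$ is nondecreasing. By \eqref{eq:finite}, it equals a constant $r\in\N$ on some interval $[t_0,t_0+\tau]\subset(0,T]$ with $\tau>0$.

Choose $c_0\in\cC_{t_0}$ with $\dim V^E_{t_0}(c_0)=r$. Let $\mu_1,\dots,\mu_r$ be a basis of this space, and put $\mu_0=U^{c_0}_{t_0}\xi$. For $0<t<\tau$ and $c\in\cC_t$ define
\[
\Xi(t,c)=f_0\otimes f_1\otimes\dots\otimes f_r,\qquad f_j=U^c_t\mu_j .
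\]
By Lemma~\ref{lem:basic}(b), this is a bounded function on $(\R^m)^{r+1}$. Let $\cN$ be the closed complex span of all the $\Xi(t,c)$ in the space of distributions on $(\R^m)^{r+1}$.

For an operator $D$ on $\R^m$, let $D^\top_j$ be its transpose acting on the $j$-th variable, and put $\Sigma_D=\sum_{j=0}^rD^\top_j$. Let $\Alt$ denote antisymmetrization in the $r+1$ variables. A tensor product of $r+1$ distributions is annihilated by $\Alt$ exactly when its factors are linearly dependent.

\smallskip
\noindent\textbf{Step 2. (Linear relations)} We show that every $\Xi=\Xi(t,c)$ satisfies
\begin{equation}\label{eq:rel}
\Sigma_L\Xi\in\cN,\qquad\Sigma_{\cB(e)}\Xi\in\cN\quad(e\in\Eall),\qquad\Alt\bigl(\cB(e)_0^\top\Xi\bigr)=0\quad(e\in E).
\end{equation}
We use the sequential continuity of the tensor product of distributions. Extend $c$ by zero. By \eqref{eq:weak} and Lemma~\ref{lem:basic}(b), the right derivative of $s\mapsto\Xi(t+s,c)$ at $s=0$ is $\Sigma_L\Xi$. This gives the first relation. The derivative $\partial_{k_\epsilon}\Xi(t,c)$ belongs to $\cN$, and it tends to $\Sigma_{\cB(e)}\Xi$ by Lemma~\ref{lem:needle}. This gives the second.

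For the third, let $\tilde c$ be $c_0$ followed by $c$. The space $V^E_{t_0+t}(\tilde c)$ has dimension at most $r$ and contains $f_1,\dots,f_r$. It is closed in distributions, so by Lemma~\ref{lem:needle} it also contains $\cB(e)^\top f_0$ for $e\in E$. These $r+1$ elements are therefore dependent.

\smallskip
\noindent\textbf{Step 3. (Jumps of the control)} Let $\mathsf T_z$ translate a distribution by $z\in\R^m$ in each of its variables. Let $c_\epsilon$ be $c$ followed by the constant input $(z/\epsilon,0)$ for a time $\epsilon<\tau-t$. During this last period, a signal started at $x$ stays bounded in probability, and its final position tends to $x+z$ in probability. Hence $U^{c_\epsilon}_{t+\epsilon}\mu_j\to\mathsf T_zf_j$ in distributions. By Lemma~\ref{lem:basic}(b) these functions are bounded uniformly in $\epsilon$. Therefore
\[
\Xi(t+\epsilon,c_\epsilon)\longrightarrow\mathsf T_z\Xi(t,c)\qquad\text{weak-$*$ in }\dL^\infty .
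\]
It follows that $\mathsf T_z\cN=\cN$ for every $z$. Since $L$ and $\cB(e)$ have locally bounded coefficients, it also follows that $\mathsf T_z\Xi$ satisfies \eqref{eq:rel}.

Now $D^\top\mathsf T_z=\mathsf T_z(D^z)^\top$. Thus $\Xi$ satisfies \eqref{eq:rel} with $L^z$ and $\cB(e)^z$ in place of $L$ and $\cB(e)$. Membership in $\cN$ can be checked against the test functions that annihilate $\cN$, so we may integrate in $z$. We conclude that \eqref{eq:rel} holds for $L^\kappa$ and $\cB(e)^\kappa$, for all $\kappa\in\dC_c^\infty$. These operators are smooth, so they act continuously on distributions. For them, \eqref{eq:rel} therefore holds for every $\Xi\in\cN$.

\smallskip
\noindent\textbf{Step 4. (The algebra)} Define
\[
\gn=\{D\text{ smooth}:\Sigma_D\cN\subset\cN\},\qquad\gi=\{D\in\gn:\Alt(D_0^\top\Xi)=0\text{ for all }\Xi\in\cN\}.
\]
Both spaces are closed. They are invariant because $\cN$ is stable under conjugation and under every $\mathsf T_z$. For smooth operators $A$ and $D$ we have
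\[
\Sigma_{[A,D]}=[\Sigma_D,\Sigma_A],\qquad[A,D]_0^\top=[D_0^\top,\Sigma_A],\qquad\Alt\Sigma_A=\Sigma_A\Alt .
\]
Hence $\gn$ is a Lie algebra and $\gi$ is an ideal. Since $\mu_0$ is a combination of $\mu_1,\dots,\mu_r$, we have $\Alt\Xi(t,c)=0$, and so $1\in\gi$. The rest of (a) and (b) follows from Step~3.

For (c), consider $\Xi(\tau/2,0)$. Its factors $f_1,\dots,f_r$ are independent by Lemma~\ref{lem:inj}. If $D\in\gi$, then $D^\top f_0,f_1,\dots,f_r$ are dependent. Take $q=f_0$ and let $V$ be the complex span of $f_1,\dots,f_r$.
\end{proof}

Averaging $L$ over large regions gives an operator of the kind that appears in linear models.

\begin{lemma}\label{lem:Lbar}
The algebra $\gn$ contains an operator
\[
\bar L=\tfrac12\tr(\bar a\nabla^2)+\bar Ax\cdot\nabla+\bar g(x),
\]
where $\bar a$ and $\bar A$ are constant real matrices, $\bar a$ is symmetric with $\bar a\geq\delta I$, and $\bar g$ is a polynomial of degree at most two.
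\end{lemma}

\begin{proof}
Let $\kappa\in\dC_c^\infty$ be a probability density and put $\kappa_R=R^{-m}\kappa(\cdot/R)$ for $R\geq1$. If $\abs{f(x)}\leq M(1+\abs{x})^j$, then for every multi-index $\beta$,
\begin{equation}\label{eq:scale}
\abs{\partial^\beta(f*\kappa_R)(x)}\leq M_\beta R^{j-\abs{\beta}},\qquad\abs{x}\leq R.
\end{equation}
This applies to $a$, $b$ and $g=-\abs{h}^2/2$, with $j=0$, $1$ and $2$. Put $\ell_R=\nabla(g*\kappa_R)(0)$ and
\[
L_R=L^{\kappa_R}-(b*\kappa_R)(0)\cdot\nabla-(g*\kappa_R)(0)-\ell_R\cdot x .
\]
By \eqref{eq:scale} and Taylor's formula, $L_R$ converges, along a sequence $R\to\infty$, to an operator of the stated form. We also have $L_R+\ell_R\cdot x\in\gn$.

Let $\Lambda=\{\ell\in\R^m:\ell\cdot x\in\gn\}$, and let $\ell_R^\perp$ be the projection of $\ell_R$ onto $\Lambda^\perp$. Then $L_R+\ell_R^\perp\cdot x\in\gn$. If $\ell_R^\perp$ were unbounded along our sequence, we could divide by $\abs{\ell_R^\perp}$ and pass to a limit. This would give a unit vector in $\Lambda\cap\Lambda^\perp$. So $\ell_R^\perp$ converges along a subsequence, and the lemma follows because $\gn$ is closed.
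\end{proof}

\subsection{Exclusion of nonzero frequencies}

For $\lambda\in\R^m$, let $\cQ_\lambda$ be the space of complex polynomials $Q$ such that $\de^{\di\lambda\cdot x}Q(\nabla)\in\gi$.

\begin{lemma}\label{lem:nofreq}
If $\lambda\neq0$, then $\cQ_\lambda=\{0\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1. (Affine coefficients)} Let $\lambda\in\R^m$ be arbitrary and suppose that
\begin{equation}\label{eq:affine}
D=\de^{\di\lambda\cdot x}\Bigl(Q_0(\nabla)+\sum_{j=1}^mx_jQ_j(\nabla)\Bigr)\in\gi .
\end{equation}
Then $[\partial_j,D]-\di\lambda_jD=\de^{\di\lambda\cdot x}Q_j(\nabla)$, so $Q_1,\dots,Q_m\in\cQ_\lambda$. If these all vanish, then $Q_0\in\cQ_\lambda$. Hence the operators \eqref{eq:affine} form a space of dimension at most $(m+1)\dim\cQ_\lambda$.

Let $q$ and $V$ be as in Proposition~\ref{prop:algebra}(c). The Fourier transform of $q$ is continuous and not identically zero. Therefore
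\begin{equation}\label{eq:free}
Q(\nabla)q\neq0\qquad\text{for every polynomial }Q\neq0 .
\end{equation}
So $Q\mapsto Q(-\nabla)q$ embeds $\cQ_0$ into $V$. It follows that the elements of $\gi$ with affine coefficients form a finite-dimensional space. Let $d_0$ be a bound for their orders.

\smallskip
\noindent\textbf{Step 2. (Doubling the frequency)} We show that
\begin{equation}\label{eq:double}
\lambda\neq0,\quad0\neq Q\in\cQ_\lambda\qquad\Longrightarrow\qquad\cQ_{2\lambda}\neq\{0\}\quad\text{and}\quad2\deg Q\leq d_0 .
\end{equation}
We form principal symbols by replacing $\nabla$ with a variable $\zeta$. Recall that if two operators have orders $k_1,k_2$ and principal symbols $p_1,p_2$, then their commutator has order at most $k_1+k_2-1$. Its symbol of that order is $\nabla_\zeta p_1\cdot\nabla_xp_2-\nabla_xp_1\cdot\nabla_\zeta p_2$.

Let $k=\deg Q$, let $f$ be the homogeneous part of $Q$ of degree $k$, and put $D=\de^{\di\lambda\cdot x}Q(\nabla)$. With $\bar L$ from Lemma~\ref{lem:Lbar}, the operator $D'=-\di[\bar L,D]$ has the form \eqref{eq:affine}. It has order $k+1$ and principal symbol $\de^{\di\lambda\cdot x}g(\zeta)$, where
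\[
g(\zeta)=(\bar a\lambda\cdot\zeta)f(\zeta).
\]
Write $\partial_\lambda=\lambda\cdot\nabla_\zeta$. The operator $[D',D]$ has the form \eqref{eq:affine} with frequency $2\lambda$. Its symbol of order $2k$ is
\[
\di\,\de^{2\di\lambda\cdot x}\,(f\,\partial_\lambda g-g\,\partial_\lambda f)=\di\,(\bar a\lambda\cdot\lambda)\,\de^{2\di\lambda\cdot x}f^2\neq0 .
\]
By Step~1, $\cQ_{2\lambda}\neq\{0\}$.

The complex conjugate $\overline D$ also belongs to $\gi$. The operator $[D',\overline D]\in\gi$ has affine coefficients, and its symbol of order $2k$ is $-\di\,\partial_\lambda(g\overline f)$. Suppose that this polynomial were zero. Then $g\overline f$ would be constant on every real line of direction $\lambda$. Each such line meets the hyperplane $\bar a\lambda\cdot\zeta=0$, on which $g$ vanishes. We would get $g\overline f=0$, which is false. So $[D',\overline D]$ has order exactly $2k$, and $2k\leq d_0$. This proves \eqref{eq:double}.

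\smallskip
\noindent\textbf{Step 3. (Contradiction)} Suppose that $\cQ_\lambda\neq\{0\}$ for some $\lambda\neq0$. By \eqref{eq:double}, for every $j\in\N$ there is a nonzero $Q_j\in\cQ_{2^j\lambda}$ of degree at most $d_0$. Put $\chi_j(x)=\de^{\di2^j\lambda\cdot x}$. By Proposition~\ref{prop:algebra}(c) and \eqref{eq:free},
\[
v_j\coloneqq\bigl(\chi_jQ_j(\nabla)\bigr)^\top q=\chi_j\,Q_j(-\nabla-\di2^j\lambda)q
\]
is a nonzero element of $V$. Normalize $Q_j$ so that $\norm{v_j}_{\dL^1}=1$. The functions $\overline{\chi_j}\,v_j$ also have norm one, and they belong to the finite-dimensional space
\[
\dL^1\cap\{Q(\nabla)q:\deg Q\leq d_0\}.
\]
Along a subsequence, $v_j\to v$ and $\overline{\chi_j}\,v_j\to w$ in $\dL^1$, with $\norm{w}_{\dL^1}=1$. Then $\overline{\chi_j}\,v\to w$ in $\dL^1$. But $\overline{\chi_j}\,v\to0$ in distributions, by the Riemann-Lebesgue lemma. This is a contradiction.
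\end{proof}

A smooth function is \emph{slowly increasing} if it and each of its derivatives are bounded by polynomials.

\begin{lemma}\label{lem:poly}
If $D\in\gi$ has slowly increasing coefficients, then its coefficients are polynomials.
\end{lemma}

\begin{proof}
We identify an operator whose order is at most that of $D$ with the vector of its coefficients. Let $f$ be the vector corresponding to $D$. Since $\gi$ is closed and invariant, approximation by Riemann sums shows that $f*\kappa\in\gi$ for every Schwartz function $\kappa$.

Suppose that $f$ is not a polynomial. Then the support of its Fourier transform contains a point $\lambda\neq0$. Let $\kappa$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\kappa_\epsilon(x)=\epsilon^m\kappa(\epsilon x)$ and
\[
g_\epsilon=(\de^{-\di\lambda\cdot x}f)*\kappa_\epsilon .
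\]
Then $g_\epsilon\neq0$, $g_\epsilon=g_\epsilon*\kappa_{3\epsilon}$, and $\de^{\di\lambda\cdot x}g_\epsilon=f*(\de^{\di\lambda\cdot x}\kappa_\epsilon)\in\gi$.

Choose $j\in\N$ with $\abs{f(x)}\leq M(1+\abs{x})^{j-1}$. The function $\abs{g_\epsilon(x)}(1+\epsilon\abs{x})^{-j}$ vanishes at infinity, so it attains a positive maximum at some point $x_\epsilon$. Put $\tilde g_\epsilon=g_\epsilon(x_\epsilon+\cdot)/\abs{g_\epsilon(x_\epsilon)}$. Then
\[
\de^{\di\lambda\cdot x}\tilde g_\epsilon\in\gi,\qquad\abs{\tilde g_\epsilon(0)}=1,\qquad\abs{\tilde g_\epsilon(x)}\leq(1+\epsilon\abs{x})^j .
\]
From $\partial^\beta\tilde g_\epsilon=\tilde g_\epsilon*\partial^\beta\kappa_{3\epsilon}$ we get $\abs{\partial^\beta\tilde g_\epsilon(x)}\leq M_\beta\epsilon^{\abs{\beta}}(1+\epsilon\abs{x})^j$. Hence, along a sequence $\epsilon\to0$, the function $\tilde g_\epsilon$ converges to a constant unit vector, locally uniformly with all derivatives. Since $\gi$ is closed, $\cQ_\lambda\neq\{0\}$. This contradicts Lemma~\ref{lem:nofreq}.
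\end{proof}

We can now identify the coefficients.

\begin{proposition}\label{prop:rigid}
Under \eqref{eq:finite}, the model is of Heisenberg type. If $E=\Eall$, it is linear.
\end{proposition}

\begin{proof}
Let $\kappa\in\dC_c^\infty$ be a probability density. By Lemma~\ref{lem:poly}, $h*\kappa$ is a polynomial. It has linear growth, so it is affine. Letting $\kappa$ run through an approximate identity gives $h(x)=Cx+h_0$ a.e. Define
\[
\cW=\{(v,\ell)\in\R^m\times\R^m:v\cdot\nabla+\ell\cdot x\in\gi\}.
\]
By Proposition~\ref{prop:algebra}(b), $\cW$ contains $\{0\}\times C^*\R^n$.

Let $(v,\ell)\in\cW$. The operator $[L^\kappa,v\cdot\nabla+\ell\cdot x]$ belongs to $\gi$. As in \eqref{eq:comm}, its coefficients are
\[
-\tfrac12(\partial_va)*\kappa,\qquad(a\ell-\partial_vb)*\kappa,\qquad(\ell\cdot b+h\cdot Cv)*\kappa .
\]
They are polynomials by Lemma~\ref{lem:poly}. The first two are bounded, hence constant. The first is then zero, because $a*\kappa$ is bounded. The third has linear growth, hence is affine. Letting $\kappa$ run through an approximate identity, we obtain \eqref{eq:H} for some $(v',\ell')$. The commutators converge to $v'\cdot\nabla+\ell'\cdot x$ plus a constant. Since $\gi$ is closed and contains $1$, we have $(v',\ell')\in\cW$.

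If $E=\Eall$, then $(v,0)\in\cW$ for every $v$. By \eqref{eq:H}, $a$ is constant and $b$ is affine.
\end{proof}

\section{Explicit filters and proofs of the main results}\label{sec:proofs}

\subsection{The filter of a model of Heisenberg type}

Suppose that the model is of Heisenberg type. The map $J(v,\ell)=(v',\ell')$ defined by \eqref{eq:H} is linear on $\cW$. Since $a$ and $b$ are Lipschitz, integrating \eqref{eq:H} gives, for all $x$ and all $(v,\ell)\in\cW$,
\begin{equation}\label{eq:Hint}
\begin{gathered}
a(x+v)=a(x),\qquad b(x+v)=b(x)+a(x)\ell-v',\\
\ell\cdot b(x)=\ell\cdot b(0)+(\ell'-C^*Cv)\cdot x .
\end{gathered}
\end{equation}
If also $(\tilde v,\tilde\ell)\in\cW$, then
\begin{equation}\label{eq:const}
\tilde\ell\cdot a\ell=\tilde\ell\cdot v'+\partial_v(\tilde\ell\cdot b)\quad\text{is constant in }x .
\end{equation}

\begin{proposition}\label{prop:explicit}
Let the model be of Heisenberg type.
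\begin{enumerate}[label=(\alph*)]
\item For every deterministic admissible $\nu$ there is a deterministic finite measure $q$ such that, almost surely, for some $(v,\ell)\in\cW$ and $k>0$,
\begin{equation}\label{eq:family}
\pi^\nu_T(\phi)=k\int_{\R^m}\phi(x+v)\,\de^{\ell\cdot x}\,q(\dd x)\qquad\text{for all }\phi\in\dC_c^\infty(\R^m).
\end{equation}
\item If the model is linear and $\cW=\R^m\times\R^m$, this holds for every admissible $\nu$, with $q$ independent of $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. (Freezing the observation)} In case (a), $(X^\nu,W)$ is independent of $Y$ under $\bbP$. In case (b), L\'evy's theorem shows that $\int\sigma(X^\nu)\,\dd W$ is a Brownian motion with covariance $a$, independent of $(X_{0^-},Y)$. The signal is an affine functional of this Brownian motion, $X_{0^-}$ and $\nu$. In both cases, conditioning on $\cY_T$ amounts to freezing the paths of $\nu$ and $Y$. Moreover, $X^\nu_t$ has a density for $t>0$, so we may assume that $h(x)=Cx+h_0$ everywhere.

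Integrate by parts in $\eta_T^\nu$. We find that $\rho^\nu_T=\rho^{\nu,Y}$ almost surely, where, for a deterministic $\nu$ and a continuous path $y$ with $y_0=0$,
\begin{gather*}
\rho^{\nu,y}(\phi)=\bbE\bigl[\phi(X^\nu_T)\,\de^{\Theta}\bigr],\\
\Theta=y_T\cdot h(X^\nu_T)-\int_0^TC^*y_t\cdot\dd X^\nu_t-\frac12\int_0^T\abs{h(X^\nu_t)}^2\,\dd t .
\end{gather*}

\smallskip
\noindent\textbf{Step 2. (Shifting the signal)} Fix such $\nu$ and $y$. Put $\nu^0=\nu$ in case (a), and $\nu^0=0$ in case (b). Let $(v_t,\ell_t)$ be the deterministic $\cW$-valued solution of
\[
(v_t,\ell_t)=(\nu_t-\nu^0_t,\ C^*y_t)-\int_0^t(v_s',\ell_s')\,\dd s,\qquad(v'_s,\ell'_s)=J(v_s,\ell_s).
\]
Set $v_{0^-}=0$ and $\hat X=X^\nu-v$. By \eqref{eq:Hint},
\[
\dd\hat X_t=b(\hat X_t)\,\dd t+\dd\hat M_t+\dd\nu^0_t,\qquad\dd\hat M_t\coloneqq a(\hat X_t)\ell_t\,\dd t+\sigma(X^\nu_t)\,\dd W_t .
\]
Let $\bbQ$ be the probability whose density with respect to $\bbP$ is the stochastic exponential of $-\int\ell_t\cdot\sigma(X_t^\nu)\,\dd W_t$. Under $\bbQ$, the process $\hat M$ is a martingale with quadratic variation $\int a(\hat X_t)\,\dd t$. By uniqueness in law, $\hat X$ has under $\bbQ$ the law of $X^{\nu^0}$ under $\bbP$.

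Write $\equiv$ for equality up to a deterministic additive constant. By \eqref{eq:Hint} and \eqref{eq:const},
\begin{align*}
\log\frac{\dd\bbP}{\dd\bbQ}&=\int_0^T\ell_t\cdot\dd\hat M_t-\frac12\int_0^T\ell_t\cdot a(\hat X_t)\ell_t\,\dd t\\
&\equiv\int_0^T\ell_t\cdot\dd\hat X_t-\int_0^T(\ell_t'-C^*Cv_t)\cdot\hat X_t\,\dd t .
\end{align*}
Substituting $X^\nu=\hat X+v$ in $\Theta$ gives
\[
\Theta\equiv C^*y_T\cdot\hat X_T-\int_0^TC^*y_t\cdot\dd\hat X_t-\int_0^TC^*Cv_t\cdot\hat X_t\,\dd t-\frac12\int_0^T\abs{h(\hat X_t)}^2\,\dd t .
\]
Add these two expressions and integrate by parts, using $\ell_t-C^*y_t=-\int_0^t\ell'_s\,\dd s$. We obtain
\[
\Theta+\log\frac{\dd\bbP}{\dd\bbQ}\equiv\ell_T\cdot\hat X_T-\frac12\int_0^T\abs{h(\hat X_t)}^2\,\dd t .
\]
Thus $\rho^{\nu,y}(\phi)$ is a positive constant times $\int\phi(x+v_T)\de^{\ell_T\cdot x}\rho^{\nu^0,0}(\dd x)$. Take $q=\rho^{\nu^0,0}$.
\end{proof}

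For $\phi\in\dC_c^\infty$, the right side of \eqref{eq:family} is smooth in $(k,v,\ell)$. So, for fixed $q$, the probability measures of the form \eqref{eq:family} make up a finite-dimensional set.

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{th:A}]
If the model is linear, then (i) follows from Proposition~\ref{prop:explicit}(b). Otherwise $r^{\Eall}(T)=\infty$ by Proposition~\ref{prop:rigid}, and Proposition~\ref{prop:transfer}(a) gives the last assertion. A dense set contains some $\alpha$ with $\sup_t\abs{\alpha_t}<K/T$. The corresponding control is admissible, so (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:B}]
If the model is of Heisenberg type, then (i) follows from Proposition~\ref{prop:explicit}(a). Otherwise $r^{\Eobs}(T)=\infty$ by Proposition~\ref{prop:rigid}, and Proposition~\ref{prop:transfer}(b) gives the last assertion. As above, (i) then fails.
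\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
By Theorem~\ref{th:B}, it is enough to show that a model of Heisenberg type satisfies none of (a), (b), (c). For (a), this is part of the definition.

Let $\Lambda=\{\ell:(v,\ell)\in\cW\text{ for some }v\}$, and let $\Pi$ be the orthogonal projection onto $\Lambda$. Since $C^*\R^n\subset\Lambda$, we have $C=C\Pi$. By \eqref{eq:Hint}, $\Pi b(x)$ is an affine function of $\Pi x$. By \eqref{eq:const}, $\Pi a\Pi$ is constant. Hence $(\Pi X^\nu,Y)$ solves, under $\widetilde\bbP$, an autonomous linear system with Gaussian noise and input $\Pi\nu$. In particular, for deterministic $\nu$, the law of $Y$ depends on the initial point $x$ only through $\Pi x$.

If the model is observable, this forces $\Pi=I$. If $m=1$ and $h$ is not a.e.\ constant, then $C\neq0$ and again $\Pi=I$. In both cases $b$ is affine and $a$ is constant, so the model is linear.
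\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reward}]
The functions $g(\cdot+z)$, with $z$ rational and $\abs{z}<\epsilon$, form a separating family. Indeed, if $\mu$ vanishes on them, then the analytic function $z\mapsto\mu(g(\cdot+z))$ vanishes identically. Since the Fourier transform of $g$ has no zeros, $\mu=0$.

Suppose that $G$ exists. Let $\cS$ be the set of $\mu\in\cP(\R^m)$ for which there is $\theta\in\R^N$ with $\mu(g(\cdot+z))=G(\theta,z)$ for all these $z$. A locally Lipschitz image of $\R^N$ is null in $\R^{N+1}$, so $\cS$ is finite-dimensional. It contains $\pi^\nu_T$ almost surely for every admissible $\nu$. This contradicts Theorem~\ref{th:A}.
\end{proof}

\appendix
\section{Technical results}\label{app}

We use the following consequence of \citep[Theorem~1.2]{MPZ}. Consider an SDE in $\R^m$ on a bounded time interval, whose coefficients are measurable, and Lipschitz in space uniformly in time. Suppose that the drift is bounded at $x=0$ and that the diffusion coefficient is a bounded, uniformly nondegenerate square matrix. Then the solution started from any point has, at time $t$, a density bounded by $Mt^{-m/2}$. The constant depends only on $m$, on the length of the interval and on the bounds just listed.

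\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The representation of $U^c_t\mu$ through \eqref{eq:Gir} makes sense for complex $c=(\alpha,u)$. We have
\[
\abs{\cE_t^\alpha}\leq\cE_t^{\operatorname{Re}\alpha}\,\de^{\norm{\operatorname{Im}\alpha}^2/(2\delta)},
\]
and the exponential in \eqref{eq:U} has modulus at most $\de^{\norm{u}^2/2}$. Hence $\norm{U^c_t\mu}\leq\de^{M\norm{c}^2}\norm{\mu}$. By the theorems of Fubini and Morera, $U^c_t\mu(\phi)$ is holomorphic on every complex line, for each bounded Borel $\phi$. These functionals determine the norm, so the locally bounded map $c\mapsto U_t^c\mu$ is holomorphic. The bound on the derivative is Cauchy's estimate on a circle of radius $1/\norm{k}$.

(b) Put $\nu_s=\int_0^s\alpha_r\,\dd r$. The process $X^\alpha-\nu$ has the law of the solution of the SDE with coefficients $b(\cdot+\nu_s)$ and $a^{1/2}(\cdot+\nu_s)$. These satisfy the conditions above, with bounds that depend on $\alpha$ only through $\sup_s\abs{\nu_s}$. This gives the bound on the density. The map $s\mapsto U_s^c\mu(\phi)$ is continuous for $\phi\in\dC_c(\R^m)$. By the bound on the density, it is continuous on $(0,t]$ for every $\phi\in\dL^1$.
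\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inj}]
It is enough to show that $s\mapsto U_s\mu(\phi)$ is real-analytic on $(0,\infty)$, for every $\mu\in\cM(\R^m)$ and $\phi\in\dC_c^\infty$. Indeed, if $U_t\mu=0$, this function vanishes for $s\geq t$, hence for all $s>0$. Letting $s\to0$ gives $\mu(\phi)=0$.

For $R\geq1$, let $b_R$ be the composition of $b$ with the projection onto the ball of radius $R$. Put
\[
g_R=\tfrac12\abs{h}^2\mathbf 1_{\{\abs{x}\leq R\}},\qquad\beta_R=b_R-\tfrac12\Div a,\qquad\psi_R=1+\min(\abs{x}^2,R^2).
\]
Then $\abs{\beta_R}^2+\abs{\nabla\psi_R}^2\leq M\psi_R$ a.e., with $M$ independent of $R$. The operator
\[
A_R=\tfrac12\tr(a\nabla^2)+b_R\cdot\nabla-g_R=\tfrac12\Div(a\nabla)+\beta_R\cdot\nabla-g_R
\]
is a lower-order perturbation, with bounded coefficients, of a nonpositive self-adjoint operator on $\dL^2$. It generates a semigroup that is holomorphic in the right half-plane and is given, at real times, by the Feynman-Kac formula.

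Let $\abs{\vartheta}\leq\pi/4$ and $\Lambda>0$. For $0\leq s\leq1/\Lambda$, put $w_s=\exp(s\de^{\di\vartheta}A_R)\phi$ and $\omega_s=\exp\{(1-\Lambda s)\psi_R\}$. The weight $\omega_s$ is bounded and Lipschitz. Integrating by parts, and using $g_R\geq0$ and $\cos\vartheta\geq1/2$, we get
\begin{align*}
\frac{\dd}{\dd s}\int\abs{w_s}^2\omega_s\,\dd x
&=-\Lambda\int\psi_R\abs{w_s}^2\omega_s\,\dd x+2\operatorname{Re}\Bigl(\de^{\di\vartheta}\int(A_Rw_s)\,\overline{w_s}\,\omega_s\,\dd x\Bigr)\\
&\leq\int\Bigl(-\Lambda\psi_R\abs{w_s}^2-\frac\delta2\abs{\nabla w_s}^2+M\psi_R^{1/2}\abs{w_s}\abs{\nabla w_s}\Bigr)\omega_s\,\dd x .
\end{align*}
Here $M$ does not depend on $R$, $\Lambda$, $\vartheta$ or $\phi$. Fix $\Lambda\geq M^2/(2\delta)$. The last integrand is then nonpositive. Since $\omega_s\geq1$,
\[
\norm{w_s}_{\dL^2}^2\leq\int\abs{\phi}^2\de^{1+\abs{x}^2}\,\dd x .
\]

Let $f\in\dL^1\cap\dL^\infty$. The holomorphic functions $z\mapsto\int f\,\de^{zA_R}\phi\,\dd x$ are bounded, uniformly in $R$, on the sector $\{0<\abs{z}<1/\Lambda,\ \abs{\arg z}<\pi/4\}$. For real $z=s$ they converge to $U_sf(\phi)$ as $R\to\infty$, because the truncated diffusion agrees with $X^0$ until it leaves the ball of radius $R$. By Vitali's theorem, $s\mapsto U_sf(\phi)$ is analytic on $(0,1/\Lambda)$. By Lemma~\ref{lem:basic}(b), we may take $f=U_{s_0}\mu$ for any $s_0>0$. This gives analyticity on $(0,\infty)$.
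\end{proof}

\end{document}
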